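# Planning with Pooled Budgets in Restless Bandits: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A restless multi-armed bandit with flexible budget (F-RMAB) pools an allowance of $B$ pulls per round over each of $W$ time windows. We determine how well such problems can be solved in polynomial time. For arbitrary fully observed arms with nonnegative rewards, we give a feasible policy that earns a $1-O(\sqrt{\log(2W)/B})$ fraction of the Lagrangian bound, whatever the number of arms and the length of the windows. We then prove that this loss is optimal up to an absolute constant. For every fixed $W$ and every fixed $B$ above a constant multiple of $\log(2W)$, doing better is PSPACE-hard, even when the benchmark is the true optimum. The hardness holds for $W=1$, where the only link between the arms is a limit on the total number of pulls. For that case we also find a sharp transition: a constant-factor approximation exists when $B>1$ and is PSPACE-hard when $B\le1$.

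## 1 Introduction

Restless multi-armed bandits (RMABs) describe a planner who divides a scarce resource among independent Markov decision processes (Whittle 1988). The classical model limits spending in every round. Rodriguez-Diaz et al. (2023) introduced F-RMABs, which limit spending only over windows of $F$ rounds. They showed that this freedom can raise the optimal reward, and they planned for it by solving a Lagrangian relaxation. Their policies perform well in experiments but have no approximation guarantee.

Does flexibility also make planning easier? The classical problem is PSPACE-hard (Papadimitriou and Tsitsiklis 1999), but it couples the arms anew in each round. When one window covers the whole horizon, a single knapsack constraint remains. Deterministic arms can then be handled exactly by dynamic programming, and rested arms admit a constant-factor approximation (Gupta et al. 2011). One might therefore expect an approximation scheme for restless arms, or at least a method that improves substantially on the Lagrangian relaxation.

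We show that neither exists, under standard complexity assumptions. Our contributions are: (i) a policy whose relative loss against the Lagrangian bound is $O(\sqrt{\log(2W)/B})$ for all arms; (ii) a matching PSPACE-hardness theorem for every number of windows, including one; and (iii) for one window and small budgets, a logarithmic approximation, together with hardness results that place the boundary of constant-factor approximability at $B=1$.

## 2 Related Work

Most guarantees for Lagrangian policies (Hawkins 2003) concern per-round budgets and many arms. They include results of Weber and Weiss (1990), Brown and Smith (2020), Hong et al. (2024, 2026), and Zhang, Hong, and Wang (2025). These guarantees depend on the horizon or on regularity properties of the arms, such as mixing and stability. Ours is multiplicative and depends only on $B$ and $W$.

Meuleau et al. (1998) and Boutilier and Lu (2016) study MDPs that share a global resource. For rested arms, which move only when pulled, Gupta et al. (2011) and Ma (2018) give constant-factor approximations. Stochastic knapsack (Dean, Goemans, and Vondrák 2008) has an approximation scheme if the capacity may be slightly exceeded (Bhalgat, Goel, and Khanna 2011). Our logarithmic approximation borrows the use of truncated costs from this literature.

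When each item makes one request, Alaei (2014) loses only $O(1/\sqrt B)$, removing a logarithmic factor from the bound of Hajiaghayi, Kleinberg, and Sandholm (2007). Our arms make many interleaved requests, and refusing a late one may waste all the earlier ones. We recover Alaei's rate with nested reserves, which resemble protection levels in revenue management (Brumelle and McGill 1993).

Our reductions start from the probabilistically checkable debates of Condon et al. (1997). The closest hardness result we know is that of Papadimitriou et al. (2021), who use those debates to rule out an approximation scheme for online stochastic matching. Their instances have one resource per literal, whereas ours need only one resource in total. Like them, we use rare events to test whether a resource is still available. Our polynomial fingerprints follow ideas from interactive proofs (Lund et al. 1992) and interactive authentication (Gemmell and Naor 1993).

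## 3 Approximating Flexible Budget RMABs

We recall the model in §3.1, define approximation in §3.2, and state the results in §3.3.

### 3.1 Background: Flexible Budgets

There are $N$ independent, fully observed arms. Each is a finite MDP with a given initial state, explicitly listed rational transition probabilities, and nonnegative rational rewards. In each of $H$ rounds, each arm is either pulled or left passive. The horizon $H$ is written in unary. Dynamics may depend on the round, since the round can be stored in the state.

The horizon consists of $W$ windows of length $F=H/W$. A policy may be randomized and history dependent. It is *feasible* if it makes at most $FB$ pulls in each window on every sample path. Here $B>0$ is rational and $FB$ is an integer. Let $\mathrm{OPT}$ be the largest expected total reward of a feasible policy.

Write $R_n$ for the total reward of arm $n$. Its *cost* $C_{nw}\in[0,1]$ in window $w$ is its number of pulls there, divided by the window's length. The Lagrangian bound is

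$$
\mathrm{LAG}=\max\Big\{\sum_n\mathbb E R_n:\ \sum_n\mathbb E C_{nw}\le B\ \text{ for all }w\Big\},\tag{1}
$$

where each arm follows its own randomized policy. This is a polynomial-size linear program in the arms' occupancy measures, and its dual has one multiplier per window. The occupancy measures of any feasible policy satisfy its constraints, so $\mathrm{OPT}\le\mathrm{LAG}$.

### 3.2 Definition

A feasible policy *achieves ratio* $\rho$ if it earns at least $\rho\,\mathrm{OPT}$ in expectation. Ratio $\rho$ is *PSPACE-hard* if it is PSPACE-hard, given an instance and a number $v$, to distinguish $\mathrm{OPT}\ge v$ from $\mathrm{OPT}<\rho v$.

Such hardness rules out a deterministic polynomial-time approximation of the value unless $\mathrm P=\mathrm{PSPACE}$. Our reductions have polynomially bounded rewards and leave an inverse-polynomial margin below $\rho v$. Since a policy's value can be estimated by simulation, they also rule out randomized polynomial-time policies of ratio $\rho$ unless $\mathrm{BPP}=\mathrm{PSPACE}$.

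### 3.3 Limits of Efficient Planning

Logarithms are in base two. Throughout, let
$$\ell=1+\lceil\log W\rceil .$$

**Theorem 1.** *Every F-RMAB has a feasible policy, computable and executable in polynomial time, with expected reward at least*
$$\big(1-83\sqrt{\ell/B}\big)\,\mathrm{LAG}.$$

The proof also covers windows of unequal lengths, each with budget $B$ times its length. In particular, it covers one flexible window followed by per-round budgets. It also allows several actions with costs in $[0,1]$, provided that one action is free.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. For every fixed $W\ge1$ and every fixed rational $B\ge C_0\ell$, the ratio $1-c\sqrt{\ell/B}$ is PSPACE-hard.*

The best efficiently achievable ratio in this range is therefore $1-\Theta(\sqrt{\log(2W)/B})$. Moreover, no efficiently computable bound improves on the worst-case error of the Lagrangian bound by more than a constant factor. The next theorem treats small budgets under full flexibility. It is proved in Appendix A.

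**Theorem 3.** *Let $F=H$, and let $K=HB$ be the total budget.*

*(a) A polynomial-time policy achieves ratio $1/(12(1+\log(K+1)))$. If $B>1$, a polynomial-time policy achieves ratio $(B-1)/(4B)$.*

*(b) For fixed rational $B$ and a suitable constant $c'$, the following ratios are PSPACE-hard:*
$$
c'\,\frac{\log\log H}{\log H}\ \text{ if }B<1,\qquad (\log H)^{-1/7}\ \text{ if }B=1,\qquad 1-\frac1{10B}\ \text{ if }B>1 .
$$

With one window, the optimal loss is thus $\Theta(1/\sqrt B)$ for all $B\ge2$, and a constant ratio is achievable exactly when $B>1$.

## 4 Planning Under Flexible Budgets

Our policy follows the relaxation while forecasting the final cost of each window. When a forecast grows too large, it abandons arms whose reward is small compared with their remaining cost. Higher forecasts allow more valuable arms to be abandoned.

### 4.1 Rounding with Nested Reserves

Let $\Delta=\lceil8\sqrt{B\ell}\rceil$. Theorem 1 is trivial if $\mathrm{LAG}=0$ or $B\le9\Delta$. Otherwise $B>\ell$, and we scale rewards so that $\mathrm{LAG}=B$. Put $k_*=\lfloor\log(B/\ell)\rfloor$ and define thresholds

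$$
b_{k_*}=B-\Delta,\qquad b_{k-1}=b_k-(7/8)^k\Delta\quad(0\le k\le k_*).
$$

Note that $b_{-1}\ge B-9\Delta$.

Give each arm an independent *virtual run*. With probability $9\Delta/B$ the run is passive throughout, and otherwise it follows the arm's optimal Markov policy from (1). In this section $R_n$ and $C_{nw}$ refer to these runs, so

$$
B-9\Delta\le\sum_n\mathbb ER_n\le B,\qquad \sum_n\mathbb EC_{nw}\le b_{-1}.\tag{2}
$$

The runs are revealed by *updates*, which cycle through the arms one at a time. An arm's first update reveals its initial coin and its first action. Each later update reveals its next state and the following action, if there is one.

An arm is *live* until it is *dropped*. A live arm follows its virtual run. A dropped arm stays passive, and its virtual run continues only in the analysis. The planner maintains the following quantities.

- $V_n$ is the conditional expectation of $R_n$.
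- $D_{nw}$ is the conditional expected cost, in window $w$, of the unrevealed actions of arm $n$.
- $P_w$ is the cost in window $w$ of all actions revealed while their arms were live.
- $X_w=P_w+\sum_{n\text{ live}}D_{nw}$ is the forecast for window $w$.

All of them can be computed by single-arm backward induction. Call arm $n$ *$(w,k)$-cheap* if $D_{nw}>0$ and $V_n\le2^kD_{nw}$.

**Algorithm 1: NESTEDRESERVES**

In each round:

1. For $n=1,\dots,N$:
   - Perform the update of arm $n$.
   - While there are $w$ and $k\in\{0,\dots,k_*\}$ such that $X_w>b_k$ and some live arm is $(w,k)$-cheap, choose such a pair with $k$ smallest and drop one such arm. Call this a *$(w,k)$-drop*.
2. If some $P_w>B$, *halt*: leave all arms passive from now on.
3. Otherwise play the revealed actions of the live arms.

The policy is feasible, because $P_w$ bounds the spending in window $w$, including the actions about to be played.

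### 4.2 Performance Analysis

*Proof of Theorem 1.* For the analysis, let updates and drops continue on the virtual runs after a halt. Rewards are nonnegative, so the policy earns at least

$$
\sum_nR_n-\sum_nR_n\mathbf 1\{n\text{ is dropped}\}-\sum_nR_n\mathbf 1\{\text{halt}\}.\tag{3}
$$

Let $O_{wk}$ be the sum of $D_{nw}$ over all $(w,k)$-drops. By optional stopping, the second sum in (3) has expectation at most $\sum_{w,k}2^k\,\mathbb EO_{wk}$.

**Crossing a threshold.** Fix $w$ and $1\le k\le k_*+1$. Let $\tau$ be the first moment, after an update or a drop, at which $X_w>b_{k-1}$ and no live arm is $(w,k-1)$-cheap. Since the algorithm chooses the smallest index, no $(w,k)$-drop precedes $\tau$.

Just before the last update preceding $\tau$, no drop was available. Hence $X_w\le b_{k-1}$ held then, since otherwise $\tau$ would already have occurred. An update raises $X_w$ by at most one, and a drop cannot raise it. Therefore

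$$X_w(\tau)\le b_{k-1}+1.\tag{4}$$

Let $\sigma_n$ be the first moment at which the virtual run of arm $n$ is not $(w,k-1)$-cheap. It exists because $D_{nw}$ ends at zero. Let $Y_n\in[0,1]$ be the cost in window $w$ of that run's actions revealed after $\sigma_n$. Each $Y_n$ depends on one run only, so these variables are independent. At $\sigma_n$ we have $D_{nw}\le2^{1-k}V_n$. Optional stopping and (2) give

$$\sum_n\mathbb EY_n\le\mu_k:=2^{1-k}B.\tag{5}$$

Every arm that is live at $\tau$ has $\sigma_n\le\tau$. With $\mathcal F_\tau$ denoting the history at $\tau$, it follows that

$$\sum_{n\text{ live}}D_{nw}(\tau)\le\mathbb E\Big[\sum_nY_n\,\Big|\,\mathcal F_\tau\Big].\tag{6}$$

**Loss from drops.** Let $k\le k_*$ and $\lambda=2^{k/2}\sqrt{\ell/B}\le1$. Let $\Phi_n$ be the conditional expectation of $e^{\lambda U_n}$, where $U_n\in[0,1]$ is the unrevealed cost of arm $n$ in window $w$. Convexity gives
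$$e^{\lambda D_{nw}}\le\Phi_n\le e^{(\lambda+\lambda^2)D_{nw}}.$$
Define

$$\Gamma=e^{\lambda P_w}\prod_{n\text{ live}}\Phi_n\ \ge\ e^{\lambda X_w}.$$

An update preserves $\Gamma$ in conditional expectation, and a drop cannot increase it. By (4), (6), Jensen's inequality and (5),

$$
\mathbb E[\Gamma(\tau);\tau<\infty]\le e^{\lambda(b_{k-1}+1)}\,\mathbb Ee^{\lambda^2\sum_nY_n}\le e^{\lambda(b_{k-1}+1)+2\lambda^2\mu_k}.\tag{7}
$$

For $k=0$, take $\tau$ to be the start and $\mu_0=2B$. The final bound in (7) then follows from (2).

A $(w,k)$-drop of arm $n$ lowers $\Gamma$ by at least
$$e^{\lambda b_k}(1-e^{-\lambda D_{nw}})\ge\tfrac12\lambda e^{\lambda b_k}D_{nw}.$$
Since $\Gamma\ge0$, the expected total decrease caused by drops from $\tau$ onward is at most (7). We have $2\lambda^2\mu_k=4\ell$ and $\lambda(b_k-b_{k-1})\ge8\ell(6/5)^k$, so

$$\mathbb EO_{wk}\le\frac2\lambda\exp\big(1+4\ell-8\ell(6/5)^k\big).$$

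Using $eW\le e^\ell$, we obtain

$$\sum_{w,k}2^k\,\mathbb EO_{wk}\le2\sqrt B\sum_{k\ge0}2^{k/2}e^{-3(6/5)^k}\le\sqrt B.$$

**Loss from halting.** Suppose that $P_w$ exceeds $B$, and take $k=k_*+1$. At the end $X_w=P_w$ and no arm is cheap, so $\tau$ occurs. After $\tau$, the quantity $P_w$ grows by at most $\sum_nY_n$. By (4), $\sum_nY_n>\Delta-1$.

For each $n$ this implies $\sum_{m\ne n}Y_m>\Delta-2$, an event independent of $R_n$. Since $\mu_{k_*+1}\le2\ell$, the exponential Markov inequality bounds its probability by $e^{4\ell+2-\Delta}$. The last sum in (3) therefore has expectation at most
$$BWe^{4\ell+2-\Delta}\le Be^{-2\sqrt{B\ell}}\le1.$$

Altogether, the policy earns at least $B-9\Delta-\sqrt B-1\ge B-83\sqrt{B\ell}$. □

## 5 Hardness Under Flexible Budgets

The arms never observe one another, and a fixed number of constraints cannot serve as the variables of a formula. We instead place the hard computation in the task of *synchronizing* the arms. Each surviving arm acquires a label that determines when it acts. On yes-instances the planner can give all survivors the same label. On no-instances their labels are likely to be distinct. The budget is used only afterwards, to reward simultaneous action.

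Fix a PSPACE-complete language $\mathcal L$ and an input $x$ of sufficiently large length $\nu$. An arm *reads* a bit by recording whether it is pulled. It *draws* a value through a uniformly random transition that ignores the action. A *dead* arm is in an absorbing state with zero reward.

### 5.1 Making Arms Agree

A *debate* is a string of $T$ bits, written in order. Each position belongs either to a prover, who sees all earlier bits, or to chance, which writes an independent fair bit.

Condon et al. (1997) prove that $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$. Explicitly, from $x$ one can compute in polynomial time a debate format and a list of checks, each depending on $O(1)$ positions, such that:

- If $x\in\mathcal L$, some prover makes all checks accept for every outcome of chance.
- If $x\notin\mathcal L$, the expected fraction of accepting checks is at most $1/3$ for every prover.

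We also use the hitting property of expander walks (Ajtai, Komlós, and Szemerédi 1987). For a ground set of size $\mathrm{poly}(\nu)$, one can list in polynomial time a family of $O(\log\nu)$-tuples such that every subset of density at most $2/3$ wholly contains at most a $1/(2\nu)$ fraction of them.

Repeat the debate $\lceil\log(2\nu)\rceil$ times in succession, and let $T$ now denote the total length. A *test* is a listed tuple of checks. It accepts if all its checks accept in every repetition. There are $M=\mathrm{poly}(\nu)$ tests, and each can be evaluated in one left-to-right pass with $O(\log\nu)$ bits of memory.

If $x\in\mathcal L$, the prover can make every test accept. If $x\notin\mathcal L$, then by Markov's inequality each repetition has, conditionally on the past, probability at least $1/2$ of satisfying at most $2/3$ of the checks. Some repetition does so with probability at least $1-1/(2\nu)$. The expected fraction of accepting tests is therefore at most $1/\nu$.

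**Proposition 1.** *Let $(\log\nu)^{-2}\le\eta\le1$. In polynomial time one can construct a block of rounds, called a handshake, with dynamics for a speaker arm and for $M$ types of listener arm. At its end, each speaker holds a key in $[Q]$, where $Q=O((\eta^{-1}\log\log\nu)^2)$, and each listener holds a key or is dead. Conditionally on any earlier history:*

*(a) If $x\in\mathcal L$, the planner can keep all listeners alive and give them the key of one designated speaker. If there is no speaker, it can give them a common key.*

*(b) Let $x\notin\mathcal L$. Fix a speaker and a set of listeners with at most one of each type. Under any policy, the expected number of these listeners that end with the speaker's key is at most $\eta M$.*

*(c) Under any policy, two speakers end with the same key with probability at most $\eta$.*

*Proof.* Let $q$ be the least power of two with $q\ge2T\nu$. Each arm keeps a fingerprint $h=(h_1,h_2)\in\mathbb F_q^2$, initially zero. For each position of the debate, the following steps take place one after another, in separate rounds.

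1. Each speaker obtains a bit $\beta$. It reads $\beta$ at a prover position and draws it at a chance position.
2. Each listener reads a bit $\beta$.
3. Each speaker draws $z\in\mathbb F_q$.
4. Each listener reads an element $z\in\mathbb F_q$, one bit per round.

Every arm then uses its own $\beta$ and $z$ to set
$$h\leftarrow(z,\ h_1+h_2z+\beta z^2).$$
A listener of type $u$ also runs test $u$ on its own sequence of bits $\beta$, and dies if the test rejects.

The fingerprint is then compressed twice. To compress an $m$-bit string, let $q'$ be the least power of two with $q'\ge4m/\eta$. Regard the string as the coefficients of a polynomial $f$ over $\mathbb F_{q'}$. Each speaker draws $z\in\mathbb F_{q'}$, then each listener reads some $z$, and every arm replaces its string by $(z,f(z))$.

The first compression leaves $O(\log\log\nu)$ bits. The second produces the key, which gives the bound on $Q$. Every arm uses $O(\log\nu)$ bits of memory, so it has polynomially many states.

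For (a), the planner feeds the winning prover's moves to the designated speaker and copies that speaker's values to all listeners. If there is no speaker, it simulates one.

For (b), the speaker's bits form a debate played by some randomized prover, because its chance bits are fresh. So at most $M/\nu$ tests accept them in expectation. This bounds the expected number of surviving listeners whose bits equal the speaker's.

A listener with different bits can reach the speaker's key only if some update turns unequal data into equal data. In a fingerprint update, both triples $(h_1,h_2,\beta)$ are fixed before the speaker draws $z$. If they differ, equality afterwards requires that the listener copy $z$ and that $z$ be a root of a fixed nonzero polynomial of degree at most two. This has probability at most $2/q$. In the same way, each compression merges unequal strings with probability at most $\eta/4$. The expected number of matches is at most
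$$M\big(1/\nu+2T/q+\eta/2\big)\le\eta M.$$

For (c), each speaker's key contains its own last draw, which is uniform on at least $1/\eta$ values. □

### 5.2 From Keys to Labels

The planner could evade a single handshake by ignoring the speaker and inventing favorable chance bits. We prevent this by making every arm that survives serve as a speaker once.

A *relay* has parameters $G\le\log\nu$ and $p\in(0,1]$, and uses $\eta=G^{-2}$. There are $G$ groups of $M$ arms, and each group has one arm of each listener type. Phase $i=1,\dots,G$ has two parts.

1. Each living arm of group $i$ independently wins a lottery with probability $p/M$, and otherwise dies.
2. A handshake follows. The winners are speakers, and all other living arms are listeners.

In one last round, each arm dies unless it is pulled. The survivors are *finalists*, and $Z$ denotes their number. A finalist's *label* is the list of its $G$ keys. Each arm needs $Q^G\mathrm{poly}(\nu)$ states.

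**Proposition 2.** *Every policy has $\mathbb EZ\le Gp$. Moreover:*

*(a) If $x\in\mathcal L$, some policy gives all finalists the same label and has $Z\sim\mathrm{Bin}(G,p')$, where $1-e^{-p}\le p'\le p$.*

*(b) If $x\notin\mathcal L$, then under every policy the number $\Pi$ of pairs of finalists with equal labels satisfies $\mathbb E\Pi\le1/2$.*

*Proof.* The first claim holds because every finalist has won a lottery.

For (a), designate one winner in each phase that has any, and apply Proposition 1(a). In the last round, pull only the designated arms. Each group then contributes one finalist, independently, with probability $p'=1-(1-p/M)^M$.

For (b), take groups $i<j$. Phase $i$ has at most $p$ speakers in expectation. Each of them shares its key with at most $\eta M$ arms of group $j$ in expectation. Each such arm later wins its lottery with probability at most $p/M$. These two groups therefore contribute at most $p^2\eta$ pairs. By Proposition 1(c), pairs within one group contribute at most $p^2\eta/2$. The total is at most $G^2p^2\eta/2\le1/2$. □

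### 5.3 Rewarding Simultaneous Action

Each finalist now learns a random demand and must immediately make a small adjustment to it. Finalists that act together can cancel their combined noise. If they act in sequence, the last few cannot cancel their own.

*Proof of Theorem 2.* Let $A\ge3$ be a large absolute constant, and let $C_0$ be sufficiently large in terms of $A$. Choose a rational $\delta$ with
$$A\sqrt{\ell/B}\le\delta\le2A\sqrt{\ell/B}\le1/8.$$

**The instance.** Run a relay with $G=\lceil4B^2\rceil$ and $p=2B/G$. Then schedule one slot of $W+1$ rounds for each possible label, in a fixed order. In the slot of its label, a finalist first draws signs $\xi_1,\dots,\xi_W\in\{\pm1\}$ and then reads signs $u_1,\dots,u_W$. Its *demand* in window $w$ is

$$d_w=\tfrac12+\tfrac18\xi_w+\delta u_w\in[\tfrac14,\tfrac34].$$

This preparation takes $T_0=\mathrm{poly}(\nu)$ rounds and pays nothing. Choose a polynomially bounded $F\ge4NT_0$ for which $F/8$, $\delta F$ and $BF$ are integers. The preparation then lies in the first quarter of the first window and has total cost at most $1/4$.

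After the preparation, each of a finalist's first $d_wF$ pulls in window $w$ earns $1/H$. The finalist earns a further reward of $1$ if all its $W$ demands are met. For fixed $B$ and $W$, the instance has polynomial size.

Let $e_w$ be the finalists' total demand in window $w$, minus $B$. Write $e_w^+$ and $e_w^-$ for its positive and negative parts.

**Lower bound when $x\in\mathcal L$.** Use Proposition 2(a), so that $2B-\tfrac12\le\mathbb EZ\le2B$. All finalists share one slot, and the planner sees every $\xi$ before choosing any $u$. Let
$$J_w=\tfrac12Z+\tfrac18\sum\xi_w-B,$$
where the sum is over finalists. The planner can choose the signs $u$ so that $|e_w|\le\delta+(|J_w|-\delta Z)^+$ for every $w$.

For either sign, $\pm J_w-\delta Z$ has mean at most $1-2\delta B$. Up to an additive constant, it is a sum of $G$ independent variables in $[-1,1]$ whose second moments total at most $2B$. With $\lambda=\sqrt{\ell/B}$, this gives

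$$\mathbb Ee^{\lambda(\pm J_w-\delta Z)}\le e^{\lambda(1-2\delta B)+2\lambda^2B}\le e^{1+2\ell-2A\ell}.$$

Since $y^+\le e^{\lambda y}/\lambda$ and $eW\le e^\ell$, we obtain

$$\mathbb E\max_w|e_w|\le1+2e^{-A}\sqrt B.$$

Abandon $\lceil4\max_we_w^++1\rceil$ finalists, or all of them if there are fewer, and serve the others in full. The remaining demand is at most $B-1/4$ in each window, so this is feasible. Serving everyone would pay $Z+B+\frac1W\sum_we_w$, and each abandoned arm forfeits at most $2$. The reward is thus at least $Z+B-9\max_w|e_w|-4$. Hence

$$\mathrm{OPT}\ge3B-14-18e^{-A}\sqrt B.\tag{8}$$

**Upper bound when $x\notin\mathcal L$.** Fix a feasible policy. Its rewards from pulls total at most $B-\frac1W\sum_we_w^-$. Since demands are less than one, at least $\max_we_w^+$ finalists miss their final reward. The policy therefore earns at most $Z+B-\Lambda$, where

$$\Lambda=\max_we_w^++\frac1W\sum_we_w^-.$$

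Let $m$ be the largest even integer not exceeding $B/(512A)^2$, and put $s=\sqrt{m\ell}/64$. For large $C_0$,

$$m\ge\max\{\ell,64\},\qquad m\delta\le s/4,\qquad s\ge2^{-16}\sqrt{B\ell}/A.$$

We use a standard binomial estimate (Matoušek and Vondrák 2008, Proposition 7.3.2). If $S$ is a sum of an even number $m$ of independent fair signs, and $t\in[0,m/8]$ is an integer, then $\Pr(S\ge2t)\ge\frac1{15}e^{-16t^2/m}$. Taking $t=\lfloor\sqrt{m\ell}/8\rfloor$ gives

$$\Pr(S/8\ge s)\ge\tfrac1{15}e^{-\ell/4}\ge\frac1{30W}.\tag{9}$$

By Proposition 2(b), all labels are distinct with probability at least $1/2$. Condition on such an outcome of the relay. If $Z\le B$, then every $e_w\le-B/4$, and so $\Lambda\ge B/4\ge s$.

Otherwise, consider the last $m$ finalists in slot order, and condition on the history just before the first of their slots. All other demands are now fixed, so

$$e_w=y_w+S_w/8+\theta_w.$$

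Here the $y_w$ are constants, the $S_w$ are independent sums of $m$ fair signs, and $|\theta_w|\le m\delta\le s/4$ whatever the planner does. There are two cases.

- Suppose at least half the windows have $y_w\le-s/2$. Each of these has $\mathbb Ee_w^-\ge s/4$, so $\mathbb E\Lambda\ge s/8$.
- Otherwise, more than half have $y_w>-s/2$. By (9), with probability at least $1-e^{-1/60}\ge1/61$, one of these has $S_w/8\ge s$ and hence $e_w\ge s/4$. So $\mathbb E\Lambda\ge s/244$.

Removing the conditioning gives $\mathbb E\Lambda\ge s/512$. Since $\mathbb EZ\le2B$,

$$\mathrm{OPT}\le3B-\gamma\sqrt{B\ell},\qquad\gamma=2^{-25}/A.\tag{10}$$

**The gap.** Choose $A$ so that $18e^{-A}\le\gamma/4$. Then choose $C_0$ large enough that also $14\le\gamma\sqrt{B\ell}/4$. The bounds (8) and (10) now differ by at least $\gamma\sqrt{B\ell}/2$, and both are at most $3B$. The theorem follows with $c=\gamma/7$. □

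## 6 Conclusion

Pooling a budget over $W$ windows permits efficient planning with relative loss of order $\sqrt{\log(2W)/B}$, and no better in the worst case. The Lagrangian relaxation attains this rate when it is rounded with nested reserves. Even a single constraint on total spending rules out an approximation scheme, and at one pull per round it rules out every constant ratio.

Some questions remain. We have not optimized the constants, and the one in Theorem 2 is very small. The bounds of Theorem 3 differ by a factor of order $\log\log H$ when $B<1$, and by a power of $\log H$ when $B=1$. Our hard instances use long windows, large state spaces and absorbing states, so they leave room for better guarantees on more structured arms.

## A Theory

### A.1 Proof of Theorem 3(a)

*Proof.* Let $C_n$ be the number of pulls of arm $n$. Both policies below keep a random subset of the arms and run independent single-arm policies on them. They stop pulling if the next round would exceed $K$. Nothing is cut short when the full runs use at most $K$ pulls in total.

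**The case $B>1$.** Use the policies from (1), keeping each arm with probability $(B-1)/(2B)$. For any arm $n$, Markov's inequality shows that the others use at most $(B-1)H$ pulls with probability at least $1/2$. This event is independent of arm $n$, and $C_n\le H$. The expected reward is therefore at least $\frac{B-1}{4B}\mathrm{LAG}$.

**General $B$.** For each power of two $m\le K+1$, let $L_m$ be the maximum of $\sum_n\mathbb ER_n$ over single-arm policies with

$$C_n\le K+1-m\ \text{ on every path},\qquad\sum_n\mathbb E\min(C_n,m)\le3m.$$

After adding pull counts to the states, this is a polynomial-size linear program.

Keep each arm with probability $1/6$. For any $n$, with probability at least $1/2$ and independently of arm $n$, the other kept arms satisfy $\sum_j\min(C_j,m)<m$. They then use at most $m-1$ pulls, so nothing is cut short. This earns at least $L_m/12$. Since we may use the best $m$, it remains to show that $\mathrm{OPT}\le\sum_mL_m$.

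Run an optimal policy, and let $Y_n(t)$ be the number of pulls of arms other than $n$ through round $t$. Assign arm $n$'s reward in round $t$ to the class $m$ with $m\le Y_n(t)+1<2m$. At that point arm $n$ has been pulled at most $K+1-m$ times.

Fix $m$. Make arm $n$ passive from the first round in which the original run would give it more than $K+1-m$ pulls or would reach $\min_jY_j(t)\ge2m-1$. This defines a randomized single-arm policy, since the other arms can be simulated internally. It retains every reward of class $m$. All arms but one together receive at most $2m-2$ pulls, so $\sum_n\min(C_n,m)\le3m$. The expected reward of class $m$ is therefore at most $L_m$. □

### A.2 Proof of Theorem 3(b)

*Proof.* The constructions pay rewards through *tickets*. A ticket is issued to an arm in one round and has a threshold $m$. It wins independently with a fixed probability $\pi$. A winning arm leaves the schedule, and earns reward $1$ once it has been pulled $K-m$ more times.

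Call a ticket *valid* if at most $m$ pulls were made in total before its round. Only valid tickets can pay, so a feasible policy earns at most

$$\pi\cdot\mathbb E[\text{number of valid tickets}].\tag{11}$$

In each construction below, $H$ is chosen between $\nu$ and $\mathrm{poly}(\nu)$.

**The case $B<1$.** Run a relay with $p=1$ and $G=\lfloor\log\nu/\log\log\nu\rfloor$. Then $Q^G=\mathrm{poly}(\nu)$. Let $m_1$ be $N$ times the length of the relay, and set
$$m_{j+1}=m_j+G(m_j+1).$$
We have $m_{G+1}\le(m_1+1)(G+1)^G=\mathrm{poly}(\nu)$.

Stages $j=1,\dots,G$ follow, each with one slot per label. In its slot of stage $j$, a living finalist first receives a ticket with threshold $m_j$ and $\pi=G^{-2}$. Unless it wins, it must then pay a *toll*: it dies unless it is pulled in each of the next $m_j+1$ rounds, which complete the slot. Let $T_0$ be the length of the whole schedule. Choose $H$ so that $K=BH$ is an integer and $m_{G+1}<K\le H-T_0$.

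If $x\in\mathcal L$, synchronize the finalists by Proposition 2(a). Pay all tolls until some ticket wins, and then serve one winner. Since $Z\le G$, all these tickets are valid. By concavity, the expected reward is at least

$$\mathbb E[1-e^{-Z/G}]\ge(1-1/e)\,\mathbb EZ/G\ge(1-1/e)^2>1/3.\tag{12}$$

If $x\notin\mathcal L$, consider in each stage the first slot in which some arm pays its full toll. Tickets in later slots of that stage are invalid. That slot itself holds at most $1+\Pi$ tickets. Any ticket in an earlier slot, or in a stage with no such slot, is the last ticket of its arm. So there are at most $Z+G(1+\Pi)$ valid tickets. Proposition 2 and (11) give $\mathrm{OPT}\le3/G$. Since $G=\Theta(\log H/\log\log H)$, this case follows.

**The case $B=1$.** A winner now needs almost every round, so the schedule must be short. We arrange this by spreading the tolls over many arms.

Let $G=\lfloor(\log\nu)^{1/6}\rfloor$, $\eta=G^{-2}$ and $\pi=1/G$. Take $G$ groups of $N_0$ arms, each group having equally many arms of every listener type. Phase $i=1,\dots,G$ proceeds as follows.

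1. Each living arm of group $i$ becomes a speaker with probability $1/N_0$, and otherwise dies.
2. A handshake is run, with the living arms of later groups as listeners.
3. There is one *step* for each key $\kappa\in[Q]$. First, every listener whose key is not $\kappa$ must pay a toll or die. Then every speaker whose key is $\kappa$ receives a ticket, and dies unless it wins.

Number all $GQ$ steps consecutively. Let $a_1$ be the total length of all lotteries and handshakes, and set $a_{j+1}=(G^2+1)a_j$. In step $j$ the toll lasts $G^2a_j$ rounds, and tickets have threshold $m_j=Na_j$.

Since $GQ\log G=o(\log\nu)$, the schedule has length $T_0=\mathrm{poly}(\nu)$. This length does not depend on $N_0$, so we may choose $N_0\ge T_0$. Take $K=H\ge3Na_{GQ+1}$. Every threshold is at least $T_0$, so a winner always has enough rounds left.

If $x\in\mathcal L$, designate one speaker in each phase that has any, and apply Proposition 1(a) in every phase. Pay all tolls until a designated speaker wins, and then serve it. When such a speaker receives its ticket in step $j$, no toll was due in that step. Each arm has therefore been pulled at most $a_j$ times, and the ticket is valid. As in (12), the expected reward exceeds $1/3$.

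Suppose $x\notin\mathcal L$. If a speaker has a valid ticket in step $j$, at most $m_j/(G^2a_j)=N/G^2$ listeners paid that step's toll. Every other listener that survives the phase holds this speaker's key. By Proposition 1(b), each speaker has at most $N/G^2$ listeners with its key in expectation.

There are at most $G$ speakers in expectation, and each surviving listener later becomes a speaker with probability at most $1/N_0$. Consider the pairs formed by a speaker with a valid ticket and a speaker of a later phase. Their expected number is at most
$$G\cdot\frac{2N}{G^2}\cdot\frac1{N_0}=2.$$

Let $z_i$ be the number of speakers in phase $i$. The first phase with a valid ticket has at most $\max_iz_i$ of them, and each later valid ticket gives one of the pairs just counted. Since $\mathbb E2^{z_i}\le e$, Jensen's inequality gives $\mathbb E\max_iz_i\le\log(eG)$. By (11),

$$\mathrm{OPT}\le\frac{\log G+4}{G}=o\big((\log H)^{-1/7}\big).$$

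This proves the case. Note that the bound on the number of valid tickets did not use feasibility.

**The case $B>1$.** Let $b=\lceil B-1\rceil<B$. Take the instance for $B=1$, with its arms unchanged and with $H$ chosen so that $(B-1)H/b$ is an integer. Raise the budget to $BH$. Add $b$ arms, each paying $3$ once it has been pulled $(B-1)H/b\le H$ times. If $x\in\mathcal L$, then $\mathrm{OPT}\ge3b+1/3$.

Suppose $x\notin\mathcal L$. On a path where $k\ge1$ of the new arms are unfinished, the original arms receive at most $(k+1)H$ pulls. Each prize needs at least $2H/3$ pulls, so at most $\frac32(k+1)\le3k$ prizes are collected. The total reward on such a path is at most $3b$.

On every other path the original arms receive at most $H$ pulls. Only valid tickets then pay, where validity counts pulls of the original arms alone. Hence $\mathrm{OPT}\le3b+o(1)$.

The ratio of the two bounds tends to $1-1/(9b+1)$, which is less than $1-1/(10B)$. □
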